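\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[all]{xy}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\kto}{\rightsquigarrow}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}

\title{Le Cam meets Doeblin: Generic Features via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features are generic if they can replace the data, at small cost, in every learning problem. Van Rooyen and Williamson showed that the deficiency of a feature map is greatest when the task is to recover the data itself, and that features are generic exactly when this recovery usually succeeds. We obtain both results, with the same constants, from one pointwise inequality and its equality case. The proof needs no minimax theorem, randomization theorem, posterior distributions or proper losses.
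\end{abstract}

\section{Introduction}

An unsupervised learner has to choose its features before it knows what they will be used for. How much can this choice cost? \citet{vRW14} answered the question using the deficiency of \citet{LeCam64}. Their central result is the inequality
$$
\Delta_\pi(T,\phi\circ T)\le\Delta_{T(\pi)}(\id_X,\phi),
$$
which says that, among all experiments $T$ with a given distribution of data, a feature map $\phi$ does the most damage to the identity experiment. They also showed that $\phi$ costs at most $\epsilon\norm{L}_\infty$ in every problem with loss $L$ if and only if some decoder recovers the data with error probability at most $\epsilon/2$. These are their theorems 2 and 3, and we keep those numbers.

Their proof of the inequality passes through minimax duality and the theory of Bayes risks. We instead put the unknown $\theta$, the data $x$ and its reconstruction $x'$ on one probability space,
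$$
\xymatrix{
\theta \ar@{~>}[rr]^{\text{experiment}} && x \ar@{~>}[rr]^{\text{encoder}} && z \ar@{~>}[rr]^{\text{decoder}} && x'.
}
$$
Replacing $x$ by $x'$ changes a function $h(\theta,x)\in[-1,1]$ only when the decoder fails, and then by at most $2$. When $\theta=x$, there is an $h$ that increases by exactly $2$ at every failure. This observation (lemma 1) gives each theorem in a few lines.

The bound in lemma 1 is the classical coupling inequality, from a method that goes back to Doeblin \citep[see][]{Lindvall92}. Our contribution is to show that it replaces all of the machinery behind theorem 2. Theorem 3 taken alone already has a short proof \citep{vRW15}, whose two constructions we reuse, and there our saving is small. Section~\ref{sec:relation} compares the proofs.

\section{The Learning Problem}

We work in the setting of \citet{vRW14}, where all spaces are finite and nonempty. Appendix~\ref{app:infinite} treats infinite spaces.

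A \emph{Markov kernel} $T:\Theta\kto X$ assigns a distribution $T(\theta)$ on $X$ to each $\theta\in\Theta$. The composite $U\circ T$ samples from $T$ and passes the result to $U$. The kernel $\id_X$ returns its input. For a prior $\pi$ on $\Theta$, we write $T(\pi)$ for the law of $x$ when $\theta\sim\pi$ and $x\sim T(\theta)$.

A \emph{learning problem} $(\Theta,X,T,A,L)$ consists of an experiment $T:\Theta\kto X$, a set of actions $A$ and a loss $L:\Theta\times A\to\RR$. Put $\norm{L}_\infty=\sup_{\theta,a}|L(\theta,a)|$. A \emph{decision rule} is a kernel $r:X\kto A$. The \emph{risk} of a kernel $D:\Theta\kto A$ and the \emph{value} of the problem are
$$
R_L(\pi,D)=\EE_{\theta\sim\pi}\EE_{a\sim D(\theta)}L(\theta,a),
\qquad
\VV_L(\pi,T)=\inf_{r:X\kto A}R_L(\pi,r\circ T).
$$

\section{Generic Features}

A \emph{feature map} is a kernel $\phi:X\kto Z$. A learner who sees only the features faces the experiment $\phi\circ T$.

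\begin{definition}[Generic Features]
Let $\pi_X$ be a distribution on $X$. The map $\phi$ gives \emph{generic features of quality $\epsilon$} if
$$
\VV_L(\pi,\phi\circ T)-\VV_L(\pi,T)\le\epsilon\norm{L}_\infty
$$
whenever $(\Theta,X,T,A,L)$ is a learning problem and $\pi$ is a prior with $T(\pi)=\pi_X$.
\end{definition}

The left side is called the \emph{feature gap}. A \emph{decoder} is a kernel $d:Z\kto X$. With $L_{01}(x,x')=\mathbf{1}(x'\ne x)$, its \emph{reconstruction error} is
$$
e(d)=R_{L_{01}}(\pi_X,d\circ\phi).
$$
Since $e$ is linear in each distribution $d(z)$, it attains its minimum at a deterministic decoder.

\section{Deficiency}

For distributions $P,Q$ on the same set, let $\norm{P-Q}=\sum_y|P(y)-Q(y)|$. The \emph{weighted directed deficiency} and the \emph{weighted deficiency} of experiments $T:\Theta\kto X$ and $U:\Theta\kto Y$ are \citep{Torgersen91}
\begin{align*}
\delta_\pi(T,U)&=\inf_{V:X\kto Y}\EE_{\theta\sim\pi}\norm{V\circ T(\theta)-U(\theta)},\\
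\Delta_\pi(T,U)&=\max\{\delta_\pi(T,U),\delta_\pi(U,T)\}.
\end{align*}
The choice $V=\phi$ shows that $\delta_\pi(T,\phi\circ T)=0$. For a feature map the definition therefore reads
\begin{equation}\label{eq:def}
\Delta_\pi(T,\phi\circ T)=\inf_{d:Z\kto X}\EE_{\theta\sim\pi}\norm{d\circ\phi\circ T(\theta)-T(\theta)}.
\end{equation}
We use no other fact about deficiency.

\section{Analysis of Generic Features via Coupling}

Fix a feature map $\phi$, a decoder $d$, and an experiment $T$ and prior $\pi$ with $T(\pi)=\pi_X$. Draw in turn
\begin{equation}\label{eq:chain}
\theta\sim\pi,\qquad x\sim T(\theta),\qquad x'\sim d\circ\phi(x).
\end{equation}
An expectation without a subscript refers to this joint law. Let $S=2L_{01}-1$ be the loss that charges $-1$ for a correct guess and $1$ for a wrong one.

\begin{lemma}[Coupling]\label{lem:coupling}
Every $h:\Theta\times X\to\RR$ satisfies
$$
\EE\,[h(\theta,x')-h(\theta,x)]\le 2e(d)\norm{h}_\infty .
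$$
Equality holds when $T=\id_X$ and $h=S$.
\end{lemma}

The left side can be read in two ways. Its maximum over $\norm{h}_\infty\le1$ is the quantity minimized in \eqref{eq:def}. This gives the main inequality, and evaluates its right side at the same time.

\begin{theorem}[\citealp{vRW14}]\label{thm:deficiency}
Let $T:\Theta\kto X$ be any experiment, $\pi$ any prior and $\phi:X\kto Z$ any feature map. With $\pi_X=T(\pi)$,
$$
\Delta_\pi(T,\phi\circ T)\le\Delta_{\pi_X}(\id_X,\phi)=2\min_d e(d).
$$
\end{theorem}

If instead $h(\theta,x)$ is the expected loss of a decision rule that sees $x$, then the left side is the extra risk of running that rule on $x'$. This gives the characterization.

\begin{theorem}[\citealp{vRW14}]\label{thm:generic}
Let $\pi_X$ be a distribution on $X$ and let $\epsilon\ge0$. A map $\phi:X\kto Z$ gives generic features of quality $\epsilon$ if and only if some decoder $d:Z\kto X$ has $e(d)\le\epsilon/2$.
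\end{theorem}

The three proofs are in appendices~\ref{app:lemma}--\ref{app:generic}.

\subsection{Relation to Other Proofs}\label{sec:relation}

\textbf{The Deficiency Inequality.} \citet{vRW14} use the minimax theorem to prove the randomization theorem, and from it they express $\Delta_\pi$ as a supremum over losses. They then write values as averages of posterior Bayes risks and transport these concave functions from $\Theta$ to $X$ by Bayes rule. Finally they return to losses through the correspondence between concave functions and proper losses. These steps are needed because their argument eliminates the decoder before it compares the two experiments. The comparison already holds for each fixed decoder. We can therefore minimize last, and never exchange an infimum with a supremum.

\medskip\noindent
\textbf{The Characterization.} Running a rule on decoded data, and testing necessity on $T=\id_X$, are both ideas of \citet{vRW14}. Their necessity proof uses the randomization theorem. Their sufficiency proof splits on the event $x'=x$ and treats the risk given this event as the unconditional risk, although the two can differ. Subtracting the losses before averaging avoids this step.

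The simplest earlier proof we know is that of \citet[theorems 4 and 5]{vRW15}, for nonnegative losses. It composes a Bayes optimal rule with the decoder and bounds the regret between the posteriors at $x$ and $x'$. For necessity it uses the reconstruction loss directly. Our appendix~\ref{app:generic} is that argument with the Bayes rule, the posteriors and the regret removed. Their statement concerns values, and passing from it to theorem~\ref{thm:deficiency} by the randomization theorem would bring the minimax step back. Allowing an arbitrary $h$ in lemma~\ref{lem:coupling} makes that passage unnecessary.

\medskip\noindent
\textbf{Coupling.} Bounding the distance between two joint laws by the probability of a decoding error is also a standard step in information theory; see for example \citet{SCP14}.

\subsection{Feature Hierarchies}

The bound of \citet{vRW14} for stacked features now follows from a union bound, as in \citet{vRW15}. Take maps $\phi_i:Z_{i-1}\kto Z_i$ for $1\le i\le n$, with $Z_0=X$. Draw $z_0\sim\pi_X$ and $z_i\sim\phi_i(z_{i-1})$, and let $\pi_i$ be the law of $z_i$. For each layer choose a deterministic decoder $d_i$ of least error under $\pi_{i-1}$. If $d_i(z_i)=z_{i-1}$ for every $i$, then $d_1\circ\dots\circ d_n$ recovers $z_0$ from $z_n$. Its error is thus at most the sum of the errors of the layers, and the equality in theorem~\ref{thm:deficiency} gives
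$$
\Delta_{\pi_X}(\id_X,\phi_n\circ\dots\circ\phi_1)\le\sum_{i=1}^n\Delta_{\pi_{i-1}}(\id_{Z_{i-1}},\phi_i).
$$

\section{Concluding Remarks}

For a fixed experiment, separation or minimax arguments serve to find a loss that exposes what the features have discarded. A recent example is the direct proof by \citet{deHeide26} that a statistic preserving all Bayes risks is sufficient. When the experiment is also free to vary, the worst case can be written down in advance. The single pair $(\id_X,S)$ is the hardest test of every feature map, which is why generic features can be analysed without duality.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:lemma}

\begin{proof}
At every outcome of \eqref{eq:chain},
$$
h(\theta,x')-h(\theta,x)\le2\norm{h}_\infty\,\mathbf{1}(x'\ne x),
$$
with equality if $\theta=x$ and $h=S$. Take expectations. As $x$ has law $\pi_X$, the event $x'\neq x$ has probability $e(d)$.
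\end{proof}

\subsection{Proof of Theorem~\ref{thm:deficiency}}

\begin{proof}
Fix a decoder $d$. Given $\theta$, the laws of $x'$ and $x$ are $d\circ\phi\circ T(\theta)$ and $T(\theta)$. Hence
\begin{equation}\label{eq:sign}
\EE_{\theta\sim\pi}\norm{d\circ\phi\circ T(\theta)-T(\theta)}
=\sup_{\norm{h}_\infty\le1}\EE\,[h(\theta,x')-h(\theta,x)],
\end{equation}
the best $h(\theta,\cdot)$ being the sign of the difference of these two laws. By lemma~\ref{lem:coupling} this quantity is at most $2e(d)$, and it equals $2e(d)$ when $(\pi,T)=(\pi_X,\id_X)$. Minimize over $d$ and apply \eqref{eq:def}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\begin{proof}[Proof (Sufficiency)]
Suppose $e(d)\le\epsilon/2$, and take any learning problem and prior with $T(\pi)=\pi_X$. For a rule $r:X\kto A$, put $h(\theta,x)=\EE_{a\sim r(x)}L(\theta,a)$, so that $\norm{h}_\infty\le\norm{L}_\infty$. The rule $r\circ d$ uses only the features, and its risk is $\EE\,h(\theta,x')$. By lemma~\ref{lem:coupling},
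$$
\VV_L(\pi,\phi\circ T)\le\EE\,h(\theta,x')\le R_L(\pi,r\circ T)+\epsilon\norm{L}_\infty .
$$
Take the infimum over $r$.
\end{proof}

\begin{proof}[Proof (Necessity)]
Take the problem $(X,X,\id_X,X,S)$ with prior $\pi_X$. Its value is $-1$, attained by the identity rule. The rules based on the features are the decoders, and $d$ has risk $2e(d)-1$. The feature gap is therefore $2\min_d e(d)$. Since $\norm{S}_\infty=1$, quality $\epsilon$ forces $\min_d e(d)\le\epsilon/2$.
\end{proof}

\subsection{Infinite Spaces}\label{app:infinite}

The finite case is now complete. The same three proofs apply to standard Borel spaces, with measurable kernels, bounded measurable $L$ and $h$, and the variation norm. The diagonal of $X\times X$ is then measurable, so $L_{01}$ and $S$ are legitimate losses. Finiteness was used in only two other places.

\medskip\noindent
\textbf{The Choice of Signs in \eqref{eq:sign}.} Put $\nu_\theta=d\circ\phi\circ T(\theta)-T(\theta)$, and take successively finer finite partitions $\mathcal{C}_n$ that generate the $\sigma$-algebra of $X$. Approximating a Hahn decomposition of $\nu_\theta$ by unions of cells shows that $\sum_{C\in\mathcal{C}_n}|\nu_\theta(C)|$ increases to $\norm{\nu_\theta}$. Define $h_n(\theta,y)=\operatorname{sign}\nu_\theta(C)$ for $y\in C\in\mathcal{C}_n$. These functions are jointly measurable, and monotone convergence gives ``$\le$'' in \eqref{eq:sign}. The reverse inequality follows from $\int h(\theta,\cdot)\,\mathrm{d}\nu_\theta\le\norm{\nu_\theta}$.

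\medskip\noindent
\textbf{The Existence of a Best Decoder.} This is needed only to replace $\inf_d e(d)$ by a minimum. Regard $X$ as a Borel subset of $\RR$, and let $\mu_z$ be a regular conditional law of $x\sim\pi_X$ given $z\sim\phi(x)$. Given $z$, no decoder succeeds with probability greater than $\sup_y\mu_z(\{y\})$. If $\mu_z$ has an atom then it has a heaviest one, and every atom occurs among its quantiles at rational levels in $(0,1)$. These countably many quantiles, and their masses, are measurable in $z$. Fix an enumeration of the levels and output the first quantile of greatest mass, or a fixed point of $X$ if $\mu_z$ has no atoms. This measurable decoder attains the bound at every $z$.

\end{document}
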